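# How Often Must a Conservative Bandit Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm must keep its revenue above a $1-\alpha$ fraction of the revenue of a default strategy at all times. In practice, experiments are released in stages and the results are read only between stages. We determine how many stages are needed, as a function of the regret, the horizon $n$, the tolerance $\alpha$ and the permitted probability $\delta$ of a shortfall. For a fixed number of arms, our bounds match up to constants at regret of the optimal order, and up to an additive iterated logarithm at larger regret. The dependence on the number of arms is tight up to logarithmic factors.

Safety can cost only a constant factor in regret and yet be very expensive in stages. At the horizon $n=\alpha^{-2}$, where unconstrained learning takes about $\log\log(1/\alpha)$ stages, the answer is $\Theta(\log^2(1/\alpha))$ for $\delta=1/n$ and $\Theta(1/\alpha)$ for $\delta=0$. The lower bounds cover adaptive and randomized schedules. The algorithm also handles linear bandits and contextual bandits with a known context distribution.

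## 1 Introduction

Brevik, an imaginary online bookshop, wants to try several new ways of recommending books. Its treasurer agrees on one condition: cumulative revenue must never fall more than one percent below what the current system would bring in. The engineers have read Wu et al. (2016), and they report that this condition adds only a fixed term to the regret.

The algorithm they propose, however, checks the accounts after every customer. At Brevik, revenue figures must be reconciled before anyone may act on them, and each change in the allocation of traffic goes through a review. The company releases new systems in stages, first to a few customers and then to more. The treasurer therefore asks how many reviews the guarantee will take.

The theory of batched bandits suggests a comforting answer, since about $\log\log n$ reviews suffice for nearly optimal regret over $n$ rounds. Those schedules make each stage far longer than all earlier stages together, and a company with little cash cannot survive a long run of bad luck that it does not see. It could first save cash by using the old system, but saving causes regret whenever a new system is better. Regret, the risk of a shortfall and the number of reviews thus compete with one another. A single A/B test followed by a launch is one extreme of this trade-off, and Conservative UCB is the other.

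This paper determines the trade-off. **(i)** We give an explicit formula for the number of stages needed to attain a given regret with a given probability of a shortfall, including probability zero. **(ii)** We attain it with an algorithm, Ramp, that chooses a cash reserve for each stage and releases as much traffic as that reserve can cover. Its regret bound does not depend on $\delta$, so confidence can be paid for entirely in reviews. **(iii)** We prove matching lower bounds. They isolate two obstacles: traffic can grow only by a limited factor per stage, and a small improvement finances its own rollout only slowly. **(iv)** We show that a logarithmic number of stages remains necessary under the weaker constraints on mean rewards used by Wu et al. With any fixed number of stages, the price of safety is polynomially larger than theirs. **(v)** We prove the upper bound under a general condition that covers linear and contextual bandits.

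### 1.1 Previous Work

Wu et al. (2016) introduced conservative bandits. With $K$ alternatives to a default of mean $\mu_0$, they obtained the minimax regret $\sqrt{Kn}+K/(\alpha\mu_0)$ up to logarithmic factors. Later work treated linear rewards (Kazerouni et al., 2017), reinforcement learning (Yang et al., 2022) and general function classes (Deb et al., 2024). Du et al. (2021) enforce the constraint on realized rewards with probability one by checking the budget in every round. Like them and Yang et al., we separate an unconstrained learner from the default plays that finance it.

Without a constraint, order $\log\log n$ batches are necessary and sufficient for minimax regret up to logarithmic factors (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019).

The closest work is that of Zhu and Kveton (2021). Their Safe Phased-Elimination meets a high-probability constraint on mean rewards with logarithmically many updates, and its regret is optimal up to logarithmic factors. Li et al. (2023) choose the stage sizes of a release by inverting a Bayesian bound on the risk of ruin. Our rule for stage sizes is a frequentist relative of theirs, although their objective is not regret. Zhou et al. (2026) schedule deployments under a budget on harmful updates. We know of no earlier lower bound showing that the revenue constraint increases the number of stages needed for a given regret.

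Our exploration scheme uses known tools. These are inverse gap weighting (Abe and Long, 1999), the designs and induction over epochs of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), and the log-determinant barrier of Foster et al. (2020). The choice of reserves and epoch lengths, the stage count and the lower bounds are new.

## 2 Conservative Bandits in Stages

There are arms $0,1,\dots,K$ and $n$ rounds. The default arm $0$ always pays a known amount $\mu_0$. Each other arm $i$ pays independent rewards from an unknown distribution on $[0,1]$ with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If arm $I_t$ is played in round $t$ and pays $X_t$, the regret is $\mathbb E\sum_{t\le n}\Delta_{I_t}$.

The *surplus* of round $t$ is $X_t-(1-\alpha)\mu_0$, and the *budget* $Z_t$ is the total surplus of the first $t$ rounds. Each default play adds $\varepsilon=\alpha\mu_0$ to the budget. A learner is *$\delta$-safe* if in every environment
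$$\mathbb P\{Z_t\ge 0\text{ for all }t\le n\}\ge 1-\delta .$$

The learner works in *stages*. At the start of a stage it chooses the length of the stage and the arm for each of its rounds, using earlier observations and private randomness. It sees the rewards when the stage ends.

Let $M$ be the number of stages. We define $M^*(R,\delta)$ as the infimum of the worst-case value of $\mathbb EM$ over all $\delta$-safe learners whose worst-case regret is at most $R$.

### 2.1 The Number of Stages

For a regret target $R$, put
$$P=\varepsilon R,\qquad \gamma=\max\Big\{\varepsilon,\frac Rn\Big\},\qquad \Lambda=\log\frac{\log(1/\gamma)}{\delta},\qquad \lambda=1+\frac{\min\{\Lambda,\gamma n\}}{P},$$
with $\Lambda=\infty$ when $\delta=0$. The ratio $P/K$ measures how far $R$ exceeds $K/\varepsilon$, and $\lambda$ measures the demand for confidence relative to $P$. Define
$$\Phi(K)=\underbrace{\frac{\log\big(1+\frac1{\gamma\lambda}\big)}{\log\big(1+\frac{P}{K\lambda}\big)}}_{\Phi_{\rm ramp}}+\underbrace{\frac{\log(1+\gamma\lambda)}{\gamma}}_{\Phi_{\rm pay}} .$$
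We will often use the inequalities
$$P\le\gamma^2n,\qquad P/\gamma\le R,\qquad \log(1+\lambda)\le\Phi_{\rm pay}\le\lambda. \tag{1}$$
The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that $\mu_0\in[1/4,3/4]$, $0<\alpha\le1/C$, $\delta\in[0,1/2]$ and*
$$C\Big(\sqrt{nK\log 2K}+\frac{K\log 2K}{\varepsilon}\Big)\le R\le \frac nC .$$
*Then*
$$\frac{\Phi(K)}{C\log 2K}\;\le\; M^*(R,\delta)\;\le\; C\log^2(2K)\,\big(\Phi(K)+\log\log P\big).$$

At regret of the optimal order, the iterated logarithm is also necessary.

**Corollary 2.** *Fix $K$ and a sufficiently large constant $A$, and let $R=A(\sqrt n+1/\alpha)$. Under the conditions of Theorem 1,*
$$M^*(R,\delta)=\Theta\big(\Phi(K)+\log\log P\big),$$
*with constants depending only on $K$ and $A$. In particular, for $n=\lceil\alpha^{-2}\rceil$,*
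$$M^*(R,\delta)=\Theta\Big(\Lambda\log\Big(1+\frac1{\alpha\Lambda}\Big)\Big),$$
*where the expression is read as $1/\alpha$ when $\delta=0$.*

The table gives the resulting orders for small $\alpha$. Without the constraint, every entry would be $\log\log n$.

| Probability of a shortfall | $n=\lceil\alpha^{-2}\rceil$ | $n\ge\alpha^{-3}$ |
|---|---|---|
| constant $\delta>0$ | $\log\frac1\alpha\cdot\log\log\frac1\alpha$ | $\log\log n$ |
| $\delta=1/n$ | $\log^2\frac1\alpha$ | $\log\log n$ |
| $\delta=0$ | $\frac1\alpha$ | $\frac1\alpha\log n$ |

## 3 Learning with Few Stages

### 3.1 Where the Formula Comes From

We begin with an informal explanation. After $x$ pulls of the new arms, an improvement of size $\sqrt{K/x}$ cannot be ruled out. A learner with regret $R$ can therefore afford only about $R\sqrt{x/K}$ default plays, which provide a budget $Z\approx P\sqrt{x/K}$.

An unobserved run of $s\ge\Lambda$ pulls loses about $\sqrt{s\Lambda}$ with probability $e^{-\Lambda}$. The next stage can thus contain at most about $Z^2/\Lambda$ pulls. When $\Lambda\ge P$, this lets $x$ grow by a factor of about $1+P/(K\lambda)$ per stage. The limit is in force from $x\approx K\lambda^2$ to $x\approx K/\gamma^2$, which gives $\Phi_{\rm ramp}$.

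Suppose next that the new arms beat the default by a multiple of $\gamma$. Default plays can then supply a budget of only about $P/\gamma$, and the rest must come from profits. While $Z$ is below $\Lambda$, the learner cannot rule out losing nearly every pull, so a stage contains $O(Z)$ pulls. Its profit multiplies the budget by $1+O(\gamma)$. The time needed to grow from $P/\gamma$ to $\min\{\Lambda,\gamma n\}$ accounts for $\Phi_{\rm pay}$.

### 3.2 Exploration Designs

We state the algorithm for a finite set $\mathcal A$ of arms that contains the default. A play may return side observations along with its reward.

**Definition 3.** The problem has *dimension* $d\ge1$ if, for every $g:\mathcal A\to[0,\infty)$ with $\min_i g_i=0$, the learner can compute:

- a distribution $p$ on $\mathcal A$ with $\sum_ip_ig_i\le1$, called the *design* for $g$;
- for each $i$, an unbiased estimator of $\mu_i$ from one round played from $p$, with second moment at most $d(1+g_i)$.

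We write $\kappa=\lceil d\log(e|\mathcal A|)\rceil$.

The multi-armed problem has $d=K+1$. Give arm $i$ mass $1/(d(1+g_i))$, put the remaining mass on an arm with $g_i=0$, and use importance weighting. Appendix E verifies the definition for linear bandits in $\mathbb R^d$. It also does so for contextual bandits with $d$ actions and a known context distribution, where the arms are policies.

From $N$ independent rounds played from the design, we can compute estimates $\hat\mu_i\in[0,1]$ such that
$$\mathbb P\big\{|\hat\mu_i-\mu_i|>23\,\sigma_i\sqrt y\big\}\le2e^{-y}\quad\text{for all }y\ge1,\qquad \sigma_i=\sqrt{d(1+g_i)/N}. \tag{2}$$
The construction is due to Devroye et al. (2016) and is recalled in Appendix E.

### 3.3 The Ramp Algorithm

Ramp plays two kinds of rounds. A *trial* draws an arm from the current design, and this arm may be the default. A *top-up* plays the default in order to raise the budget.

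Trials are grouped into epochs of predetermined sizes $N_1,N_2,\dots$. Let $r=P/\kappa$, $\theta=\lfloor\max\{4,\sqrt{r/\lambda}\}\rfloor$, $N_0=\kappa$ and $w_k=\sqrt{\kappa/N_{k-1}}$. Up to the first $k$ with $N_k\ge n$, define
$$\frac{N_k}{N_{k-1}}=\begin{cases}\theta,&w_k>\gamma,\\[2pt] \big\lfloor\min\{r,\;4(n/N_{k-1})^{1/4}\}\big\rfloor,&w_k\le\gamma.\end{cases}$$
Let $L=2\lambda P$ if $\Lambda\le\gamma n$, and $L=\infty$ otherwise.

Epoch $k$ uses the estimates $\hat\mu^k_i$ and widths $\sigma^k_i$ computed by (2) from epoch $k-1$. Initially $\hat\mu^1_i=0$ and $\sigma_i^1=1$. Put
$$g^k_i=\frac{\max_j\hat\mu^k_j-\hat\mu^k_i}{w_k},\qquad \hat D_k=w_k(1+g^k_0)+\varepsilon,\qquad z_k=P/\hat D_k ,$$
and let $p^k$ be the design for $g^k$. We call $z_k$ the *reserve*.

Suppose that $S$ trials of the epoch have been observed, and let $\bar Y_\tau$ be the average surplus of the first $\tau$ of them. The following *certificates* are lower confidence bounds on the mean surplus of a trial:
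$$\sum_ip^k_i\big(\hat\mu^k_i-23\sigma_i^k\sqrt L\big)-(1-\alpha)\mu_0,\qquad\text{and}\qquad \bar Y_\tau-\sqrt{L/\tau}\ \text{ for each power of two }\tau\in[w_k^{-2},S].$$
Let $\ell$ be the largest certificate.

> **Algorithm 1: one stage of Ramp in epoch $k$**
>
> 1. If $\hat D_k<\gamma$, *abandon*: play the default until the horizon.
> 2. Play top-ups until the budget is at least $z_k$. Call the resulting budget $Z$.
> 3. Let $h=2L/Z-\ell$, with $h=\infty$ if $L=\infty$.
> 4. If $h\le0$ and $w_k\le R/n$, *commit*: play from $p^k$ until the horizon.
> 5. Otherwise let $s=\lfloor\max\{Z,Z/(2h)\}\rfloor$ if $h>0$, and $s=\infty$ if $h\le0$. Play $s$ trials from $p^k$, stopping early if the epoch or the horizon ends.

The default's reward is known, so the whole stage can be planned at its start.

**Theorem 4.** *Consider a problem of dimension $d$. Suppose that $0<\varepsilon\le1/3$, $\delta\in[0,1/2]$ and $\sqrt{\kappa n}+C\kappa/\varepsilon\le R\le n/3$ for a sufficiently large $C$. Then Ramp is $\delta$-safe, and in every environment its regret is $O(R)$ and*
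$$\mathbb EM=O\Big(\log(2\kappa)\big(\Phi(\kappa)+\log\log P+\log2\kappa\big)\Big).$$
*The implied constants are universal.*

**Remark 5.** Raising a reserve $z$ costs regret $\Delta_0z/\varepsilon$, so a reserve of order $P/(\Delta_0+\varepsilon)$ is always affordable. The quantity $\hat D_k$ estimates the denominator. The confidence level $L$ enters neither $\hat D_k$ nor the design, which is why the regret bound is free of $\delta$.

## 4 Lower Bounds on the Number of Stages

**Theorem 6.** *Under the conditions of Theorem 1, every $\delta$-safe learner with worst-case regret at most $R$ has $\mathbb EM\ge c\,\Phi(K)/\log 2K$ in some Bernoulli environment.*

The proof divides the pulls of the new arms into predetermined blocks. The regret guarantee limits the budget available during each block. A learner that crosses a block without a review then runs a quantifiable risk that its first shortfall occurs in that block. These events are disjoint, so a safe learner must review a constant fraction of the blocks.

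The next result uses the uncertainty about the means in place of the noise in the rewards.

**Proposition 7.** *Assume the conditions of Theorem 1, and consider any learner with worst-case regret at most $R$. The following hold when all new arms are Bernoulli with mean $\mu_0$.*

*(a) If $R\le A\sqrt n$, then $\mathbb EM\ge c\log\log n-C\log\log(CA)$.*

*(b) Suppose that, in every environment, the constraints $\sum_{s\le t}\mu_{I_s}\ge(1-\alpha)\mu_0t$ for $t\le n$ hold either in expectation or jointly with probability at least $1/2$. Then $\mathbb EM\ge c\log(1/\gamma)/\log P$.*

**Remark 8.** Fix $K$, take $n=\lceil\alpha^{-2}\rceil$ and let $\alpha\to0$. By part (b), regret $O(1/\alpha)$ requires $\Omega(\log(1/\alpha))$ stages under either stochastic constraint of Wu et al. A fixed number $M$ of stages forces regret at least $\alpha^{-1-c/M}$. This covers an A/B test followed by a launch, however the test is designed.

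## 5 Conclusion

We have characterized how regret, the risk of a shortfall and the number of reviews trade against each other in conservative bandits. Guarantees that look alike when the learner sees every reward at once are far apart in a staged release. Over long horizons, a risk of $1/n$ requires order $\log\log n$ reviews, while certainty requires order $\alpha^{-1}\log n$.

Our bounds leave logarithmic factors in $K$, and an additive $\log\log P$ when the regret target is far from optimal. The upper bound controls the expected number of stages, and we have not treated a hard cap. We have also assumed that the default's reward is known and constant. Unknown defaults and unknown transition dynamics remain open.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

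N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

R. Deb, M. Ghavamzadeh and A. Banerjee. Conservative contextual bandits: Beyond linear representations. arXiv:2412.06165, 2024.

L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

Y. Du, S. Wang and L. Huang. A one-size-fits-all solution to conservative bandit problems. *AAAI*, 2021.

D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

Y. Li, J. Mao and I. Bojinov. Balancing risk and reward: An automated phased release strategy. arXiv:2305.09626, 2023.

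V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.

Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

W. Zhou, M. L. Li and S. Zhu. Safe meta-policy design with risk control. arXiv:2610.10393, 2026.

R. Zhu and B. Kveton. Safe data collection for offline and online policy learning. arXiv:2111.04835, 2021.

# Appendix

## A Proof of Theorem 4

By assumption, $r$ exceeds a large universal constant. All ratios $N_k/N_{k-1}$ lie in $[4,r]$. With $D=\Delta_0+\varepsilon\le1$, it follows that
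$$w_{k+1}\le \frac{w_k}2,\qquad N_k\le \frac P{w_k^2},\qquad \sum_{j\le k}N_j\le2N_k,\qquad \sum_k\min\Big\{\frac1{w_k},\frac{w_k}{D^2}\Big\}\le\frac4D. \tag{3}$$

The designs do not depend on the stage boundaries. We may therefore generate the trials of all epochs in advance, whether or not they are played, and use fresh draws after a commitment. Let $m_k=D-\sum_ip_i^k\Delta_i$ be the mean surplus of a trial in epoch $k$, and let $G(x)$ be the total surplus of the first $x$ trials.

Surpluses lie in an interval of length one. If surpluses $Y_j$ have conditional means $\bar m_j$, then $\exp(8\beta\sum_{j\le t}(\bar m_j-Y_j-\beta))$ is a supermartingale by Hoeffding's lemma. Ville's inequality gives, for $y,\beta>0$,
$$\mathbb P\Big\{\exists t:\sum_{j\le t}(\bar m_j-Y_j)\ge y+\beta t\Big\}\le e^{-8y\beta}. \tag{4}$$

Call a nonnegative random variable *tame* if, for every $q\ge1$, its $q$th moment is bounded by a constant depending only on $q$.

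### A.1 Accuracy

**Lemma 9.** *There are tame variables $b_k\ge1$ such that*
$$D/2-b_kw_k\le\hat D_k\le2D+b_kw_k,\qquad m_k\ge D-b_kw_k .$$
*If $L<\infty$, then throughout epoch $k$ we also have $\ell\ge m_k-b_k\sqrt{L/u}$, where $u=S+w_k^{-2}$.*

*Proof.* By (2) and a union bound over the arms, for $k\ge2$ there is a tame $\xi_k\ge1$ with
$$|\hat\mu_i^k-\mu_i|\le\xi_kw_k\sqrt{1+g_i^{k-1}}\quad\text{for all }i.$$
Let $a_1=1$ and $a_k=a_{k-1}/2+3\xi_k^2$. These variables are tame by Minkowski's inequality. We claim that
$$|\hat\mu^k_i-\mu_i|\le\frac{\Delta_i}2+a_kw_k,\qquad |w_kg_i^k-\Delta_i|\le\frac{\Delta_i}2+2a_kw_k. \tag{5}$$
The first inequality gives $|\max_j\hat\mu_j^k-\mu^*|\le a_kw_k$, and hence implies the second. It holds for $k=1$. If (5) holds for $k-1$, then $g_i^{k-1}\le2\Delta_i/w_k+2a_{k-1}$. Therefore
$$|\hat\mu_i^k-\mu_i|\le\xi_k\sqrt{2\Delta_iw_k}+\xi_kw_k\sqrt{3a_{k-1}}\le\frac{\Delta_i}2+w_k\Big(\frac52\xi_k^2+\frac{a_{k-1}}2\Big),$$
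which proves the claim.

Taking $i=0$ in (5) gives the bounds on $\hat D_k$. Averaging over $p^k$ and using $\sum_ip_i^kg_i^k\le1$ gives $\sum_ip_i^k\Delta_i\le6a_kw_k$, which bounds $m_k$.

For $k\ge2$, Jensen's inequality gives
$$\sum_ip_i^k\sigma_i^k\le w_k\Big(1+\sum_ip_i^kg_i^{k-1}\Big)^{1/2}\le w_k\sqrt{17a_k},$$
and the resulting bound also holds for $k=1$. Hence the first certificate is at least $m_k-Ca_kw_k\sqrt L$. This suffices when $S\le2w_k^{-2}$, because then $w_k\le\sqrt{3/u}$.

For larger $S$, a certificate with $\tau\ge u/3$ is available. Let $\xi_k'$ be the maximum of $\sqrt{\tau/L}\,|\bar Y_\tau-m_k|$ over the powers of two in $[w_k^{-2},N_k]$. There are at most $1+\log_2P$ of them and $L\ge P$, so $\xi_k'$ is tame by Hoeffding's inequality. Take $b_k=C(a_k+\xi_k')$. ∎

### A.2 Regret

**Lemma 10.** *Let $W=\max_{x\ge0}(Dx/2-G(x))$. Then $WD/P$ is tame, and $\mathbb E\max_kz_k\le CP/D$.*

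*Proof.* Write $D/2-Y=(m_k-Y-D/4)+(3D/4-m_k)$ for a trial of epoch $k$. This gives
$$W\le W'+\sum_kN_k(b_kw_k-D/4)_+,$$
where $W'$ is the largest partial sum of the first terms. By (4), $\mathbb P\{W'>y\}\le e^{-2yD}$. Moreover,
$$N_k(b_kw_k-D/4)_+\le16\,b_k^3P\min\{1/w_k,\;w_k/D^2\}.$$
Minkowski's inequality and (3) prove the first claim.

If $b_kw_k\le D/4$, then $z_k\le4P/D$. Otherwise $z_k\le P/w_k\le16b_k^2P\min\{1/w_k,w_k/D^2\}$. Summing the latter bounds with (3) proves the second claim. ∎

We now bound each source of regret.

*Top-ups.* Suppose there are $T\ge1$ top-ups. Just before the last one, the budget $\varepsilon(T-1)+G(x)$ is below some $z_k$. Thus $T\le1+(W+\max_kz_k)/\varepsilon$, and $\Delta_0\mathbb ET\le1+CP/\varepsilon\le CR$.

*Trials.* Epoch $k$ contributes at most $CN_kw_k$. The epochs with $w_k>\gamma$ contribute at most $C\sum P/w_k\le CP/\gamma\le CR$. For the others, $N_kw_k\le4\sqrt\kappa\,(nN_{k-1})^{1/4}$. Since $N_{k-1}<n$ grows geometrically, these terms sum to at most $C\sqrt{\kappa n}\le CR$.

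*Commitment and abandonment.* A commitment has $w_k\le R/n$ and costs at most $nb_kw_k$. Abandonment requires $w_k+\varepsilon<\gamma$, and hence $w_k\le\gamma=R/n$. By Lemma 9 it costs at most $nD\le2R+2nb_kw_k$. Finally, $n\sum_{k:\,w_k\le R/n}\mathbb E[b_k]w_k\le CR$.

The total regret is therefore $O(R)$.

### A.3 Stages within an Epoch

Let $H=\max\{D,\gamma\}\le1$ and $B_k=b_k+WD/P$, which is tame. Fix an epoch that is not abandoned and drop the index $k$. Write $U\preceq V$, or $V\succeq U$, to mean $U\le CB^CV$.

Since $\gamma\le\hat D$, Lemma 9 gives $H\le2D+bw$. Define
$$\zeta(x)=\frac P{H+w}+Hx .$$
Consider a stage that starts after $x$ trials in total. We claim that
$$\zeta(x)\preceq Z. \tag{6}$$
First, $Z\ge z\succeq P/(H+w)$. If $H\le4bw$, then $x\le2P/w^2$ gives $Hx\preceq P/(H+w)$. Otherwise $D\ge3H/8$ and $w\le H$. In that case $Dx/2\le G(x)+W\le Z+W$ and $W\le BP/D\preceq Z$, so $Hx\preceq Z$. This proves (6).

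Write $\zeta=\zeta(x)$ and $\eta=\max\{w,\,L/\zeta,\,\sqrt{L/u}\}$. For finite $L$, Lemma 9 gives
$$h\le 2L/Z+b\sqrt{L/u}+2bw-H/2.$$
Together with (6) and $Z\ge P/3\ge2$, this yields
$$h>0\quad\Longrightarrow\quad H\preceq\eta\quad\text{and}\quad s\succeq\zeta\max\{1,1/\eta\}. \tag{7}$$
The implication also holds when $L=\infty$.

Call a stage *full* if $s$ is finite and all $s$ trials are played. At most one stage per epoch is not full. Call the epoch *early* if $w>H$ and *late* otherwise. In an early epoch, $N_k=\theta N_{k-1}$. Let $\mathcal I_k$ be the interval of trial counts that the epoch covers, intersected with $[0,n]$. We sort the full stages by the term that attains $\eta$.

**Case 1: $\eta=w$.** Then $H\preceq w$, so $s\succeq P/w^2\ge N_k$. The number of such stages is $\preceq1$.

**Case 2: $\eta=L/\zeta$.** We put every full stage in this case when $L=\infty$. Let $f(\zeta)=\zeta+\zeta^2/L$. By (7), $\min\{s,\zeta/H\}\succeq f(\zeta)$. Over this many trials, $\zeta(\cdot)$ at most doubles. The number of such stages is therefore
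$$\preceq U_k:=\int_{\mathcal I_k}\frac{dy}{f(\zeta(y))}.$$

In an early epoch $\zeta\ge P/(2w)$, so
$$U_k\le\frac{4\theta}r\min\Big\{\frac1w,\frac LP\Big\}\le\frac{8\theta}r\min\Big\{\frac1w,\lambda\Big\}.$$
When $L=\infty$, the last step uses $\lambda\ge1/\gamma$, which follows from (1). If $\theta>4$, then $U_k\le2$. If $\theta=4$, then $1/w_k=2^{k-1}<1/\gamma$, and the sum over the early epochs is at most
$$C\,\frac\lambda r\log\Big(1+\frac1{\gamma\lambda}\Big)\le C\Phi(\kappa).$$

In a late epoch $\zeta(y)\ge P/(2H)+Hy$. Integration gives
$$\sum_{k\text{ late}}U_k\le\frac1H\min\Big\{\log\Big(1+\frac{2HL}P\Big),\ \log\Big(1+\frac{2H^2n}P\Big)\Big\}.$$
For $\beta>0$ the function $H\mapsto H^{-1}\log(1+\beta H)$ is decreasing. If $L=2\lambda P$, the first bound is thus at most $4\Phi_{\rm pay}$. If $L=\infty$, then $1\le\gamma^2n/P\le\gamma\lambda$, and the second bound is at most
$$\frac2H\log\big(1+H\sqrt{2n/P}\big)\le\frac2\gamma\log\big(1+\gamma\sqrt{2n/P}\big)\le4\Phi_{\rm pay}.$$

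**Case 3: $\eta=\sqrt{L/u}<\infty$.** Here $\zeta\ge\sqrt{Lu}$, so (7) gives
$$s\succeq\zeta\sqrt{u/L}\ge u,\qquad u\preceq L/H^2 .$$
Each such stage multiplies $u$ by at least $1+1/(CB^C)$, and $u$ starts at $N_{k-1}/\kappa$. The number of these stages with $u\le2N_{k-1}$ is therefore $\preceq\log2\kappa$. The number with $u>L/H^2$ is $\preceq1$.

The remaining stages have $N_{k-1}<u/2\le x\le2u$. In an early epoch they satisfy
$$s\succeq\max\Big\{N_{k-1},\frac Pw\sqrt{\frac{N_{k-1}}L}\Big\}=N_{k-1}\max\Big\{1,\sqrt{\frac r{2\lambda}}\Big\}\succeq N_k ,$$
so their number is $\preceq1$.

In a late epoch they start in $\mathcal J=[\kappa/H^2,\,2L/H^2]$ and satisfy $s\succeq x\max\{1,\sqrt{x_*/x}\}$, where $x_*=P^2/(LH^2)$. Let $\psi(y)=1/(y\log(2+x_*/y))$. Then
$$\int_x^{x+s}\psi(y)\,dy\ge\frac{\log(1+s/x)}{\log(2+x_*/x)}\succeq1 .$$
All but the last of these stages also end in $\mathcal J$. Their number is thus $\preceq1+V_k$, where $V_k=\int_{\mathcal I_k\cap\mathcal J}\psi$. Substituting $t=x_*/y$ gives
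$$\sum_kV_k\le\int_{1/(8\lambda^2)}^{r}\frac{dt}{t\log(2+t)}\le C\big(\log(1+\lambda)+\log\log P\big).$$

The numbers $U_k$ and $V_k$ are deterministic. Let $\pi_k$ be the probability that epoch $k$ is started. Combining the three cases with the Cauchy–Schwarz inequality, we obtain
$$\mathbb EM\le C\big(\Phi(\kappa)+\log\log P\big)+C\log(2\kappa)\sum_k\sqrt{\pi_k}. \tag{8}$$

### A.4 The Number of Epochs

At most $1+2\log(1/\gamma)/\log\theta$ epochs have $w_k>\gamma$. This number is at most $C\Phi(\kappa)$, because
$$\log\frac1\gamma\le\log\Big(1+\frac1{\gamma\lambda}\Big)+\log\lambda,\qquad \log\theta\ge c\max\Big\{1,\log\Big(1+\frac r\lambda\Big)\Big\}.$$

For each other epoch, put $y=n/N_{k-1}$. Call the epoch *fast* if $4y^{1/4}\ge r$ and *slow* otherwise. A slow epoch has $y<r^4$ and replaces $y$ by at most $y^{3/4}/3$. There are therefore at most $C\log\log P$ slow epochs.

If $\gamma=\varepsilon$, then $y\le n\varepsilon^2/\kappa\le r^2$, and no epoch is fast. Suppose then that $\gamma=R/n$. The fast epochs are consecutive. Numbering them $j=0,1,\dots$, the $j$th has $w\le\gamma\lfloor r\rfloor^{-j/2}$.

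If $L=\infty$, then $y\le n\gamma^2/\kappa\le r\lambda$, so there are at most $C\log2\lambda$ fast epochs.

If $L<\infty$, a fast epoch is followed by another epoch only if it is not abandoned and its first stage has $h>0$, since otherwise Ramp commits. In that stage $u=w^{-2}$ and $x\ge N_{k-1}\ge w^{-2}$. Hence $\eta\le\max\{w\sqrt L,\,Lw^2/H\}$, and (7) implies $\gamma\le H\preceq w\sqrt L$. By Markov's inequality this has probability at most $C\sqrt L\,\lfloor r\rfloor^{-j/2}$.

As $L=2\lambda\kappa r$, the fast epochs contribute at most $C(1+\log L/\log r)\le C\log(2\kappa\lambda)$ to $\sum_k\sqrt{\pi_k}$. Substituting these estimates in (8) and using (1) proves the bound on $\mathbb EM$. Nothing so far has assumed that the certificates are valid or that the budget stays nonnegative.

### A.5 Safety

Every surplus is at least $-1$, so a stage with at most $Z$ trials cannot cause a shortfall. This settles the case $L=\infty$, which includes $\delta=0$.

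Let $L<\infty$, and consider a longer stage or a commitment that starts with $\ell\le m_k$. After any number $t$ of its trials we have $th\le Z/2$, so $tm_k\ge2Lt/Z-Z/2$. A shortfall at that point requires
$$\sum_{j\le t}(m_k-Y_j)>\frac Z2+\frac{2L}Zt .$$
By (4), the conditional probability that this ever happens in the stage is at most $e^{-8L}$.

Given that an epoch starts, its trials produce an invalid certificate, for that epoch or the next, with probability at most $(2|\mathcal A|+1+\log_2P)e^{-L}$. This follows from (2) and Hoeffding's inequality. At most $M$ epochs start. Summing the conditional probabilities gives
$$\mathbb P\{\text{shortfall}\}\le\big(2|\mathcal A|+2+\log_2P\big)\,e^{-L}\,\mathbb EM .$$

The inequality $1/\log(1+y)\le1+1/y$ gives $\Phi(\kappa)\le C\lambda\log(1/\gamma)$, and so $\mathbb EM\le CP^2\lambda\log(1/\gamma)$. Also $|\mathcal A|\le e^P$ and $L=\lambda P+P+\Lambda$. The probability of a shortfall is therefore at most $C\lambda P^3e^{-\lambda P}\delta$, which is at most $\delta$ because $P$ is large. ∎

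## B Proof of Theorem 6

By the choice of the constant in Theorem 1, we may assume that $\gamma$ is sufficiently small, $P\ge K$ and $R^2\ge Kn$. Since $M\ge1$, a bound $\mathbb EM\ge cx-C$ implies $\mathbb EM\ge c'x$. We use this fact without further comment.

In this appendix and the next, a *pull* is a play of an arm other than the default. Let $\nu_\mu$ be the environment in which all these arms are Bernoulli with mean $\mu$. The rewards of successive pulls then form an i.i.d. sequence, which we extend indefinitely. Let $G(a)$ be the total surplus of its first $a$ terms. Let $\mathcal F_a$ be the σ-algebra generated by those terms and the learner's randomness. We use two events.

- $F(a,v)$ is the event that pull $a$ occurs, that $G(a)\le v$, and that the default is played at most $v/\varepsilon$ times by the end of the stage containing pull $a$.
- $Q(a,a')$, for $a'>a$, is the event that pulls $a$ and $a'$ both occur and belong to the same stage.

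A stage is planned before its rewards are seen, so both events belong to $\mathcal F_a$. For any integers $a_0<\dots<a_J$,
$$M\ge\#\{j<J:\text{pull }a_j\text{ occurs and }Q(a_j,a_{j+1})\text{ fails}\}, \tag{9}$$
because distinct indices in this set correspond to distinct stages.

**Lemma 11.** *Consider a $\delta$-safe learner in $\nu_\mu$, where $\mu_0\le\mu\le7/8$, and let $m=\mu-\mu_0+\varepsilon$. Suppose that for each $j<J$, with $s_j=a_{j+1}-a_j$,*
$$\mathbb P\,F(a_j,v_j)\ge0.9,\qquad\max\{6,ms_j\}\le v_j\le s_j/48,\qquad v_j^2/s_j\le y .$$
*Then $\mathbb EM\ge0.4J-C\delta e^{240y}$.*

*Proof.* We first bound from below the probability $\pi$ that $G(a_{j+1})-G(a_j)<-2v_j$. Lower the mean of these $s_j$ rewards by $\beta=3v_j/s_j+s_j^{-1/2}\le1/8$. The increment then has mean at most $-2v_j-\sqrt{s_j}$ and variance at most $s_j/4$. By Chebyshev's inequality, it is below $-2v_j$ with probability at least $3/4$.

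The relative entropy of the new law with respect to the old is at most $10s_j\beta^2\le180y+20$. The data-processing inequality gives $\frac34\log(1/\pi)-\log2\le180y+20$. Thus $\pi\ge ce^{-240y}$.

Let $E_j\in\mathcal F_{a_j}$ be the event that $F(a_j,v_j)$ and $Q(a_j,a_{j+1})$ hold and that no shortfall occurs up to and including pull $a_j$. On $E_j$, the budget just after pull $a_{j+1}$ is at most $2v_j+G(a_{j+1})-G(a_j)$. So with probability at least $ce^{-240y}\,\mathbb PE_j$, the first shortfall occurs at a pull in $(a_j,a_{j+1}]$.

These events are disjoint, which gives $\sum_j\mathbb PE_j\le C\delta e^{240y}$. Index $j$ is counted in (9) with probability at least $0.9-\delta-\mathbb PE_j$. Summing over $j$ finishes the proof. ∎

**Lemma 12.** *Let $c_1=8000^{-2}$ and $v(a)=4000P\sqrt{a/K}$. If the worst-case regret is at most $R$, then in $\nu_{\mu_0}$ we have $\mathbb P\,F(a,v(a))\ge0.9$ for every integer $a\in[K,\,c_1K(n/R)^2]$.*

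*Proof.* Let $w=\sqrt{K/a}/100$. Then $w\le1/100$, $40R/w\le n/2$ and $a\le n/2$. Let $E$ be the event that pull $a$ does not occur, or that the default is played more than $40R/w=v(a)/\varepsilon$ times by the end of its stage. On $E$, the default is played at least $40R/w$ times in total.

In $\nu_{\mu_0}$, some arm receives at most $a/K$ of the first $a$ pulls in expectation. Raise its mean by $w$. In the new environment, the regret bound gives $\mathbb PE\le1/40$.

The event $E$ is determined by the learner's randomness and the history up to pull $a$. By the chain rule, the relative entropy between the two laws of this information is at most $6w^2a/K=6\cdot10^{-4}$. Pinsker's inequality gives $\mathbb PE\le0.05$ in $\nu_{\mu_0}$.

Finally, $G(a)$ has mean $\varepsilon a$ and standard deviation at most $\sqrt a$. Both are at most $P\sqrt{a/K}$, since $Ka\le R^2$ and $P\ge K$. Chebyshev's inequality gives $\mathbb P\{G(a)>v(a)\}\le0.05$. ∎

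**The ramp term.** Let $c_2$ be a sufficiently small constant. If $\gamma\lambda>c_2$, then $\Phi_{\rm ramp}\le(1+\lambda)/(\gamma\lambda)\le C\Phi_{\rm pay}$, and it suffices to treat the payback term. Assume therefore that $\gamma\lambda\le c_2$. By (1), this forces $\lambda=1+\Lambda/P$.

Let $\Lambda'=\Lambda$ if $\Lambda>P$, and $\Lambda'=1$ otherwise. Work in $\nu_{\mu_0}$, and set
$$q=\frac{960\cdot4000^2P^2}{K\Lambda'},\qquad a_0=\lceil K\lambda^2\rceil,\qquad a_{j+1}=a_j+\lceil qa_j\rceil,\qquad v_j=v(a_j).$$
Let $J$ be the number of indices $j$ with $(1+2q)^2a_j\le c_1K/\gamma^2$. Lemma 12 applies to each of them.

We check the other conditions of Lemma 11. We have $qa_j=960v_j^2/\Lambda'$ and $v_j\ge4000P\lambda\ge\max\{6,\Lambda'\}$. Hence $48v_j\le s_j\le2qa_j$, and we may take $y=\Lambda'/960$. Moreover $2q\sqrt{a_j}\le\sqrt K/\gamma$, so $\varepsilon s_j\le\sqrt{Ka_j}\le v_j$. The lemma gives
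$$\mathbb EM\ge0.4J-C\delta e^{\Lambda'/4}. \tag{10}$$
Since $a_j\le2K\lambda^2(1+2q)^j$ and $c_2$ is small,
$$J\ge\frac{\log(1+1/(\gamma\lambda))}{\log(1+2q)}-2 .$$
If $\Lambda>P$, then $q\le CP/(K\lambda)$. Otherwise $\lambda\le2$ and $q\le CK(P/K)^2$. In both cases
$$J\ge c\,\Phi_{\rm ramp}/\log2K-2 .$$

The last term in (10) is bounded by a constant unless $\Lambda>\max\{P,2\log(1/\delta)\}$. In this exceptional case, $P<\Lambda<2\log\log(1/\gamma)$. Then $\lambda$ and $q$ are $O(\log\log(1/\gamma))$, the condition $\gamma\lambda\le c_2$ holds automatically, and
$$J\ge \frac{c\log(1/\gamma)}{\log\log(1/\gamma)},\qquad e^{\Lambda'/4}\le\sqrt{\log(1/\gamma)} .$$
As $\gamma$ is small, we get $\mathbb EM\ge0.2J$ and $J\ge\lambda\ge\Phi_{\rm pay}$. This proves the whole theorem in the exceptional case. In every other case, it remains to show that $\mathbb EM\ge c\,\Phi_{\rm pay}$.

**The payback term.** Let $\lambda_0=\min\{\log(1/\delta),\gamma n\}/P$. Outside the exceptional case, $\lambda\le2+2\lambda_0$. Since $\Phi_{\rm pay}\le\lambda$, we may assume that $\lambda_0$ exceeds a large constant.

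Put $\Delta=40\gamma\le1/8$ and work in $\nu_{\mu_0+\Delta}$, where $m\le2\Delta$. With probability at least $0.95$, the default is played at most $20R/\Delta\le n/2$ times. If $P/\Delta^2\le a\le n/2$, then $G(a)$ has mean at most $2\Delta a$ and standard deviation at most $\Delta a$. Hence $\mathbb P\,F(a,20\Delta a)\ge0.9$. Set
$$q=384000\max\{\gamma,1/\lambda_0\}\le\tfrac12,\qquad a_0=\lceil P/\Delta^2\rceil,\qquad a_{j+1}=a_j+\lceil qa_j\rceil,\qquad v_j=20\Delta a_j .$$
Let $J$ be the number of indices $j$ with $a_j\le4P\max\{1,\gamma\lambda_0\}/\Delta^2$. By (1), this threshold is at most $4\gamma^2n/\Delta^2\le n/2$.

For these indices, $v_j\ge6$ and $48v_j\le s_j\le2qa_j\le a_j$. In particular $ms_j\le v_j$. Furthermore,
$$\frac{v_j^2}{s_j}\le\frac{1600P\max\{1,\gamma\lambda_0\}}q=\frac{P\lambda_0}{240}.$$
Since $\delta e^{P\lambda_0}\le1$, Lemma 11 gives $\mathbb EM\ge0.4J-C$. Finally,
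$$J\ge\frac{\log(2\max\{1,\gamma\lambda_0\})}{2q}\ge c\,\Phi_{\rm pay}. \qquad∎$$

## C Proof of Proposition 7

Let $a$ be in the range of Lemma 12, and put $\beta=1/(100\sqrt a)$. By Pinsker's inequality, the probabilities of any event in $\mathcal F_a$ under $\nu_{\mu_0}$ and $\nu_{\mu_0-\beta}$ differ by at most $0.05$.

**(a)** Let $a'=\lceil400R\sqrt a\,\rceil$. In $\nu_{\mu_0-\beta}$, the regret bound gives $\mathbb P\,Q(a,a')\le R/(\beta a')\le1/4$. In $\nu_{\mu_0}$, pull $a$ therefore occurs and $Q(a,a')$ fails with probability at least $0.6$.

Iterate the map $a\mapsto a'$ from $a_0=K$. With $\rho=(401R)^2\ge Kn$, induction gives
$$a_j\le\rho\,(K/\rho)^{2^{-j}}\le\rho\, n^{-2^{-j}}.$$
Since $R\le A\sqrt n$, this stays in the range of Lemma 12 as long as $n^{2^{-j}}\ge CA^4$. The claim follows from (9).

**(b)** Restrict $a$ to $[K,\,c_1/\gamma^2]$, so that $\beta\ge8\varepsilon$. Let
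$$a'=\lceil8v(a)/\beta\rceil\le CPa,\qquad t=\min\{n,\;a'+\lfloor v(a)/\varepsilon\rfloor\}.$$
On $F(a,v(a))\cap Q(a,a')$, at least $a'$ pulls occur by round $t$. In $\nu_{\mu_0-\beta}$, the mean rewards of the first $t$ rounds then fall short of $\mu_0t$ by at least $\beta a'$. The constraint allows only $\varepsilon t\le\varepsilon a'+v(a)\le\beta a'/4$.

This event consequently has probability at most $1/2$ under either form of the constraint. For the constraint in expectation, this follows from Markov's inequality, since the loss is nonnegative. In $\nu_{\mu_0}$, pull $a$ therefore occurs and $Q(a,a')$ fails with probability at least $0.35$.

Iterating from $a_0=K\le P$ gives at least $c\log(1/\gamma)/\log P-C$ indices in the permitted range. The claim follows from (9). ∎

## D Proofs of Theorem 1 and Corollary 2

The lower bound in Theorem 1 is Theorem 6. For the upper bound, apply Theorem 4 with $d=K+1$ and with $R$ divided by the constant in its regret bound. This changes $P$, $\gamma$ and $\lambda$, and hence $\Phi$, by bounded factors. We have $\kappa\le CK\log2K$, and concavity of the logarithm gives $\Phi(\kappa)\le(\kappa/K)\Phi(K)$. Since $\Phi(K)\ge\log2$, the upper bound follows.

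For the corollary, suppose first that $n\le\alpha^{-2}$. Then $P\le2A$, and the term $\log\log P$ is bounded. Otherwise $R\le2A\sqrt n$, and Proposition 7(a) gives $M^*=\Omega(\log\log n)$. This is $\Omega(\log\log P)$ because $P\le n$.

At $n=\lceil\alpha^{-2}\rceil$ we have $P=\Theta(1)$, $\gamma=\Theta(\alpha)$ and $\lambda=\Theta(\min\{\Lambda,1/\alpha\})$. Thus
$$\Phi(K)=\Theta\Big(\lambda\log\Big(1+\frac1{\alpha\lambda}\Big)+\lambda\Big)=\Theta\Big(\Lambda\log\Big(1+\frac1{\alpha\Lambda}\Big)\Big). \qquad∎$$

## E Designs and Estimators

**Linear bandits.** Suppose that $\mu_i=\langle\phi_i,\vartheta\rangle$ for known vectors $\phi_i$ that span $\mathbb R^d$. Let $\Sigma_p=\sum_ip_i\phi_i\phi_i^\top$. The estimator $\phi_i^\top\Sigma_p^{-1}\phi_IX$ is unbiased, and its second moment is at most $V_i(p)=\phi_i^\top\Sigma_p^{-1}\phi_i$. Put $\Psi(p)=\log\det\Sigma_p$.

**Contextual bandits.** Suppose that each arm is a policy mapping an i.i.d. context $\omega$, of known distribution, to one of $d$ actions. The default policy still pays $\mu_0$. Let $p(a\mid\omega)$ be the induced probability of action $a$. Importance weighting gives an unbiased estimator with second moment at most $V_i(p)=\mathbb E[1/p(i(\omega)\mid\omega)]$. Put $\Psi(p)=\mathbb E\sum_a\log p(a\mid\omega)$, where the sum runs over the actions that some policy takes at $\omega$.

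In both cases $\partial\Psi/\partial p_i=V_i(p)$ and $\sum_ip_iV_i(p)\le d$. Let $p$ maximize $\Psi(p)/d-\sum_ip_ig_i$ over the simplex. The first-order condition gives
$$V_i(p)/d-g_i\le1-\sum_jp_jg_j\quad\text{for all }i.$$
Hence $V_i(p)\le d(1+g_i)$. Choosing $i$ with $g_i=0$ shows that $\sum_jp_jg_j\le1$.

**The estimator in (2).** Fix $i$ and an integer $y\ge1$. If $N\ge8y$, form $8y$ groups of $\lfloor N/(8y)\rfloor$ one-round estimates and take the median of the group means. By the inequalities of Chebyshev and Hoeffding, it is within $8\sigma_i\sqrt y$ of $\mu_i$ except with probability $e^{-y}$. Let $J_y$ be the corresponding closed interval, intersected with $[0,1]$. If $N<8y$, let $J_y=[0,1]$. In either case $J_y$ has length at most $16\sigma_i\sqrt y$.

Let $y_0$ be the smallest integer for which $\bigcap_{y\ge y_0}J_y$ is nonempty, and let $\hat\mu_i$ be a point of this intersection. With probability at least $1-2e^{-y}$, every $J_{y'}$ with $y'\ge y$ contains $\mu_i$. Then $y_0\le y$, so $|\hat\mu_i-\mu_i|\le16\sigma_i\sqrt y$. Rounding a real $y\ge1$ up to an integer gives (2). ∎
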